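\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,amsthm,amsmath,mathtools}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\sfa}{\mathsf{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ce}{\coloneqq}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\dv}{div}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[MFGs with an endogenous common state]{Strong equilibria for mean field games with an endogenous common state}
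\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study mean field games in which the interaction is through the conditional law of the private state given the present value of a common state. Tangpi and Wang constructed strong Markovian equilibria when the common state is exogenous and all volatilities are constant. We obtain such equilibria when the population drives both the drift and the volatility of the common state. The costs and the bounded drifts are only measurable in the states, and the action set is compact and satisfies the Filippov--Roxin condition. The volatilities are uncontrolled, bounded and uniformly elliptic. They are Lipschitz in the states and in a family of smooth conditional moments, whose initial values are Lipschitz in the common state. No monotonicity or smallness is assumed. The main tool is a H\"older estimate for the conditional law that does not depend on the regularity of the coefficients. We also show that existence can fail once one past value of the common state is added to the conditioning.
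\end{abstract}

\maketitle

\section{Introduction}

General existence theorems for mean field games (MFGs) with common noise produce weak equilibria, which may carry more randomness than the noise itself \cite{CDL,BT,Djete}. Strong equilibria are usually derived from monotonicity \cite{CDLL,BHYY} or from an order structure \cite{Dianetti}. Tangpi and Wang \cite{TW} found a class of games for which neither is needed. In their model the population is described by the law of the private state given the present value of a common state, and Malliavin calculus supplies the compactness needed for a fixed point. (In \cite{ZZY} it is instead the control that uses only a present observation.) The argument of \cite{TW} requires constant volatilities and a common state on which the players have no effect. This leaves out, for instance, a price whose volatility responds to the average position of the traders. Common variables that react to the game are studied through the master equation in \cite{MB}, again under monotonicity conditions.

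In this paper we remove both restrictions. The drift and the volatility of the common state may depend on the conditional law, and all volatilities may depend on the states. Theorem \ref{thm:main} gives a strong Markovian mean field equilibrium (MFE) on any horizon, under ellipticity and Lipschitz conditions on the volatilities and a Lipschitz condition on the initial conditional moments. As in \cite{TW}, the drifts are bounded, the drifts and costs are merely measurable in space, and a convexity condition is imposed on the actions. The new difficulty is that the volatility of the common state is only as regular as the unknown conditional law. Malliavin derivatives therefore cannot be bounded in advance. Densities are not compact either, as rapidly oscillating volatilities show. A related difficulty arises in local stochastic volatility models \cite{LSZ}. Those are not covered here, since the volatility of their conditioning variable depends directly on the other variable.

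Our proof rests on the fact that the \emph{conditional} law is H\"older continuous with constants that depend only on ellipticity and size. Conditional expectations are ratios of solutions of a forward equation, and the oscillations of numerator and denominator cancel. For equations without lower order terms or sources, this is the theory of normalized adjoint solutions of Bauman \cite{Bauman} and Escauriaza \cite{Esc}. We derive the version we need from the Harnack inequality of Krylov and Safonov \cite{KS}. A fixed point over relaxed controls, in the manner of \cite{Lacker}, then gives an equilibrium in a weak formulation. The same cancellation upgrades H\"older continuity to a Sobolev bound, which we control down to time zero. A theorem of Zhang \cite{Zhang} then shows that the equilibrium is strong.

\section{Setting and Main Result}

Let $(\Omega,\F,\P)$ carry Brownian motions $W$ in $\R^{d_I}$ and $W^0$ in $\R^{d_C}$ and a random vector $(\xi,\xi^c)$ in $\R^{d_I}\times\R^{d_C}$, these three being independent. We write $\mathbb F=(\F_t)_{t\le T}$ for the completed filtration that they generate, and $\mathbb F^0$ for that of $(\xi^c,W^0)$. Put $n\ce d_C$, $d\ce d_I+d_C$, $\mathbf W\ce(W,W^0)$ and $z=(x,y)\in\R^{d_I}\times\R^n$. The space $\calP_p$ of probability measures on $\R^{d_I}$ with $|\mu|^p\ce\int|x|^p\mu(dx)<\infty$ carries the Wasserstein metric $\calW_p$. We write $\mu(F)\ce\int F\,d\mu$.

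An \emph{environment} is a pair $(m,Y)$ of $\mathbb F^0$-progressive processes, with values in $\calP_p$ and $\R^n$, such that the common state $Y$ satisfies
\begin{equation}\label{eq:Y}
dY_t=b^c(t,Y_t,m_t)\,dt+\sigma^c(t,Y_t,m_t)\,dW^0_t,\qquad Y_0=\xi^c.
\end{equation}
A single player takes the environment as given. A pair $(\alpha,X)$ is \emph{admissible} if it is $\mathbb F$-progressive, $\alpha$ takes values in the action space $A$, $X_0=\xi$, and
\begin{equation}\label{eq:X}
dX_t=b(t,X_t,Y_t,m_t,\alpha_t)\,dt+\sigma(t,X_t,Y_t,m_t)\,dW_t+\sigma^0(t,X_t,Y_t,m_t)\,dW^0_t.
\end{equation}
Its cost is
\[
J^{m,Y}(\alpha,X)\ce\E\Big[\int_0^Tf(t,X_t,Y_t,m_t,\alpha_t)\,dt+g(X_T,Y_T,m_T)\Big].
\]
All coefficients are Borel functions. We collect the volatilities in the $d\times d$ matrix
\[
\Sigma(t,z,\mu)\ce\begin{pmatrix}\sigma(t,z,\mu)&\sigma^0(t,z,\mu)\\0&\sigma^c(t,y,\mu)\end{pmatrix}.
\]

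\begin{definition}\label{def:MFE}
A strong MFE consists of an environment $(\hat m,Y)$ and an admissible pair $(\hat\alpha,\hat X)$ which minimizes $J^{\hat m,Y}$ and satisfies
\[
\hat m_t=\calL(\hat X_t\mid Y_t)\quad\text{a.s., for every }t\in[0,T].
\]
\end{definition}

\begin{remark}
The consistency condition is that of \cite{TW}. Since $b$ is only measurable in $x$, equation \eqref{eq:X} may have several solutions for a given process $\alpha$. We admit all of them, so optimality is tested against at least the controls of \cite{TW}. Uniqueness will be proved for the feedback equation of the equilibrium, which is also the sense in which it is proved there.
\end{remark}

\begin{assumption}\label{ass:E}
There are $K\ge1$ and $\bar p>p\ge2$ such that $(\xi,\xi^c)\in L^{\bar p}$ and:
\begin{enumerate}
\item $A$ is a compact metric space and $|(b,b^c)|\le K$. For fixed $(t,z)$, the functions $b,b^c,f,g$ are continuous in $(\mu,a)\in\calP_p\times A$.
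\item $|f(t,z,\mu,a)|+|g(z,\mu)|\le K(1+|z|^p+|\mu|^p)$.
\item $K^{-2}I\le\Sigma\Sigma^\top\le K^2I$, and $\Sigma$ is H\"older continuous in $(t,z,\mu)$ when measures are compared in $\calW_1$.
\end{enumerate}
\end{assumption}

This suffices for the weak formulation. The next condition is used to solve the state equations strongly.

\begin{assumption}\label{ass:L}
There are a separable Hilbert space $\mathbb H$ and a $C^2$ map $F:\R^{d_I}\to\mathbb H$, with first and second derivatives bounded by $K$, such that:
\begin{enumerate}
\item $\Sigma(t,z,\mu)=\bar\Sigma(t,z,\mu(F))$, where $\bar\Sigma$ is defined on $[0,T]\times\R^d\times\mathbb H$, has the same block structure and ellipticity bounds as $\Sigma$, and
\[
|\bar\Sigma(t,z,v)-\bar\Sigma(t',z',v')|\le K\big(|t-t'|^{1/2}+|z-z'|+|v-v'|\big).
\]
\item $\E[F(\xi)\mid\xi^c]=u_0(\xi^c)$ for a $K$-Lipschitz map $u_0:\R^n\to\mathbb H$.
\end{enumerate}
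\end{assumption}

The choice $F(x)=x$ gives volatilities that depend on the conditional mean. Condition (2) holds whenever $\xi$ and $\xi^c$ are independent, and in particular when $\xi^c$ is deterministic. If $\Sigma$ does not depend on $\mu$, one takes $F=0$ and (2) is void. Our last hypothesis is the Filippov--Roxin condition.

\begin{assumption}\label{ass:M}
For each $(t,z,\mu)$, the set $\{(b(t,z,\mu,a),v):a\in A,\ v\ge f(t,z,\mu,a)\}$ is convex.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:E}, \ref{ass:L} and \ref{ass:M}, there is a strong MFE of the form
\[
\hat m_t=\hat\varphi(t,Y_t),\qquad\hat\alpha_t=\hat a(t,\hat X_t,Y_t),
\]
with $\hat\varphi$ and $\hat a$ Borel. With these feedbacks inserted, the system \eqref{eq:Y}--\eqref{eq:X} has $(\hat X,Y)$ as its pathwise unique strong solution. The map $\hat\varphi$ is locally H\"older continuous for $\calW_1$ on $(0,T]\times\R^n$.
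\end{theorem}

Theorem 2.5 of \cite{TW} is the case where $\Sigma$ is constant, $b^c$ does not depend on $\mu$, the functions $b,f,g$ do not depend on $y$, and $\bar p=2p$. It is also assumed there that $A$ is convex and that the Hamiltonian has a unique minimizer. We use neither condition.

\section{Existence of MFE: Proof of Theorem \ref{thm:main}}

We state a weak version of the game, estimate conditional laws, and solve the weak version. We then show that its solution is strong.

Constants are called \emph{universal} if they depend only on $d_I,d_C,T,K,p,\bar p$ and $\E|(\xi,\xi^c)|^{\bar p}$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such factors. Let $\calO\ce(0,T]\times\R^n$. For $\zeta=(t,y)$ put $Q_r(\zeta)\ce(t-r^2,t]\times B_r(y)$.

\subsection{Weak Formulation of the Game}

A \emph{system} is a pair $(\beta,\Gamma)$ of Borel functions of $(t,z)$, with values in $\R^d$ and $\R^{d\times d}$, such that:
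\begin{itemize}
\item $|\beta|\le K$ and $K^{-2}I\le\Gamma\Gamma^\top\le K^2I$;
\item $\Gamma$ is block triangular like $\Sigma$, and locally H\"older on $(0,T]\times\R^d$;
\item the last $n$ rows of $\beta$ and $\Gamma$ do not depend on $x$.
\end{itemize}
To a system we attach the equation
\begin{equation}\label{eq:Z}
dZ_t=\beta(t,Z_t)\,dt+\Gamma(t,Z_t)\,d\mathbf W_t,\qquad \calL(Z_0)=\calL(\xi,\xi^c).
\end{equation}
We write $Z=(X,Y)$, $\pi_t\ce\calL(Z_t)$ and $\nu_t\ce\calL(Y_t)$. The component $Y$ solves an equation of its own, whose generator we denote by $L=\sfa:D^2+\beta^c\cdot\nabla$.

\begin{lemma}\label{lem:stab}
\begin{enumerate}
\item Equation \eqref{eq:Z} has a weak solution. Its marginals $(\pi_t)$ are the only weakly continuous probability solution of the Fokker--Planck equation with that initial law. The same holds for the equation of $Y$ and $(\nu_t)$.
\item For $t>0$, $\pi_t$ has a density. Let $(\beta^j,\Gamma^j)$ be systems such that the $\Gamma^j$ are locally H\"older on $(0,T]\times\R^d$ uniformly in $j$, $\Gamma^j(\Gamma^j)^\top\to\Gamma\Gamma^\top$ pointwise there, and $\beta^j\to\beta$ weakly$^*$ in $L^\infty$. Then $\pi^j_t\to\pi_t$ in total variation for each $t>0$.
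\end{enumerate}
\end{lemma}

\begin{proof}
(1) Existence is \cite[Theorem 2.6.1]{Krylov}. By the superposition principle \cite[Theorem 2.6]{Figalli}, any two solutions $\pi,\pi'$ of the Fokker--Planck equation are the marginals of solutions of the martingale problem. That problem is well posed from every time $s>0$ \cite[Theorem 7.2.1]{SV}. If $P_{s,t}$ are its transition operators and $\psi\in C_b$, then
\[
\int\psi\,d(\pi_t-\pi'_t)=\int P_{s,t}\psi\,d(\pi_s-\pi'_s).
\]
The functions $P_{s,t}\psi$, $0<s\le t/2$, are bounded and uniformly equicontinuous by the H\"older estimate of \cite{KS}. So the right side tends to $0$ as $s\downarrow0$.

(2) We use the one-step approximation of \cite{FP}. Fix $t>0$ and $0\le\chi\in C_c^\infty(\R^d)$. In this proof, constants may depend on $t$, $\chi$ and the local H\"older bounds, but not on $j$. For $\tau\le t/2$ let
\[
Z'\ce Z^j_{t-\tau}+\Gamma^j(t-\tau,Z^j_{t-\tau})(\mathbf W_t-\mathbf W_{t-\tau}).
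\]
Then $\E[\chi(Z^j_{t-\tau})|Z^j_t-Z'|]\le C\tau^{(1+\gamma')/2}$ for some $\gamma'>0$. Take $\|\psi\|_{C^\eta}\le1$. In the expectation below, replace $\chi(Z^j_t)$ by $\chi(Z^j_{t-\tau})$, then replace $Z^j_t$ by the conditionally Gaussian variable $Z'$. This gives
\[
\big|\E\big[\chi(Z^j_t)\big(\psi(Z^j_t+h)-\psi(Z^j_t)\big)\big]\big|\le C\big(|h|^\eta\sqrt\tau+\tau^{\eta(1+\gamma')/2}+|h|/\sqrt\tau\big).
\]
Choose $\sqrt\tau=|h|^\theta$ with $(1+\gamma')^{-1}<\theta<1$, and $0<\eta<1-\theta$. For small $h$ the bound becomes $C|h|^{\eta'}$ with $\eta<\eta'<1$. By \cite[Lemma 2.1]{DF}, such a bound implies that the measures $\chi\pi^j_t$ have densities bounded in the Besov space $B^{\eta'-\eta}_{1,\infty}$. With tightness, $\{\pi^j_t\}_j$ is therefore relatively compact in $L^1$.

The laws of $Z^j$ are tight on path space. Along any weakly convergent subsequence the marginals thus converge in $L^1$ for every $t>0$, and hence in $L^1(dt\,dz)$. The limit solves the Fokker--Planck equation of $(\beta,\Gamma)$, so it equals $\pi$ by (1). A constant sequence gives the first assertion.
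\end{proof}

We write $\rho_t$ for the density of $\nu_t$. Let $\calQ$ be the set of Borel maps $q:[0,T]\times\R^d\to\calP(A)$, modulo Lebesgue null sets. It is compact and metrizable for the topology of Young measures, in which $q^j\to q$ when $\iiint\psi\,q^j(t,z,da)\,dz\,dt\to\iiint\psi\,q(t,z,da)\,dz\,dt$ for all $\psi\in L^1([0,T]\times\R^d;C(A))$.

A control $q\in\calQ$ and a map $\varphi:\calO\to\calP_p$ that is locally H\"older for $\calW_1$ define the system
\[
\beta^{\varphi,q}(t,z)\ce\Big(\int_Ab(t,z,\varphi(t,y),a)\,q(t,z,da),\ b^c(t,y,\varphi(t,y))\Big),\qquad\Gamma^\varphi(t,z)\ce\Sigma(t,z,\varphi(t,y)).
\]
Let $\pi^{\varphi,q}$ be its marginals. The marginals $\nu^\varphi$ of $Y$ do not depend on $q$. Whenever the integrals exist, put
\[
I(\varphi,q)\ce\int_0^T\!\!\iint f(t,z,\varphi(t,y),a)\,q(t,z,da)\,\pi^{\varphi,q}_t(dz)\,dt+\int g(z,\varphi(T,y))\,\pi^{\varphi,q}_T(dz).
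\]

\begin{definition}
The pair $(\varphi,q)$ is \emph{consistent} if $\pi^{\varphi,q}_t(dx,dy)=\varphi(t,y)(dx)\,\nu^\varphi_t(dy)$ for all $t>0$. It is an equilibrium in the weak formulation if, in addition, $q$ minimizes $I(\varphi,\cdot)$ over $\calQ$.
\end{definition}

\begin{theorem}\label{thm:weak}
Under Assumption \ref{ass:E}, there is an equilibrium in the weak formulation.
\end{theorem}

\subsection{Estimates for Conditional Laws}

A system is \emph{smooth} if its coefficients extend to all $t\in\R$, with the same bounds and with bounded derivatives of all orders. Except in Lemma \ref{lem:K}, the systems in this subsection are smooth and are solved on $(\Omega,\mathbb F,\P)$ from $(\xi,\xi^c)$. Then $Y$ is an $\mathbb F$-Markov process with a smooth positive transition density $G(s,y';t,y)$. No constant below depends on derivatives of the coefficients.

We use two classical facts, for $\tau\le2T$. The first is the exponential inequality
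\begin{equation}\label{eq:exp}
\P\Big(\sup_{s\le s'\le s+\tau}|Y_{s'}-Y_s|\ge\lambda\Bigm|\F_s\Big)\le Ce^{-c\lambda^2/\tau}.
\end{equation}
The second is the parabolic Harnack inequality of \cite{KS}. Fix $t$ and read the coefficients of $L$ at time $t-\tau$. If $U\ge0$ solves $\partial_\tau U=LU$ in $(\tau_0-4r^2,\tau_0+4r^2)\times B_{2r}$ with $r^2\le2T$, then its supremum over $(\tau_0-3r^2,\tau_0-r^2)\times B_r$ is at most $C$ times its infimum over $(\tau_0+r^2,\tau_0+3r^2)\times B_r$. For a nonnegative solution on $(0,\infty)\times\R^n$, the usual chaining gives
\begin{equation}\label{eq:harnack}
U(\tau/2,y)\le Ce^{C|y-y'|^2/\tau}\,U(\tau,y').
\end{equation}

The next lemma is a form of the bounds in \cite{Esc}. Its proof follows the backward Harnack argument of \cite{FGS}.

\begin{lemma}\label{lem:kernel}
Fix $(t,y)\in\calO$, and put $H(\tau,y')\ce G(t-\tau,y';t,y)$ and $M(\tau)\ce\sup_{y'}H(\tau,y')$. Then $M$ is nonincreasing. For $\tau\le T$ we have $M(\tau)\le CM(2\tau)$, $H\le CM(\tau)$ on $(0,\tau]\times\partial B_{\sqrt\tau}(y)$, and
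\begin{equation}\label{eq:kernel}
cM(\tau)e^{-C|y'-y|^2/\tau}\le H(\tau,y')\le CM(\tau)e^{-c|y'-y|^2/\tau}.
\end{equation}
Moreover, there are universal $N_0,C_0$ such that for $r^2\le\tau\le T$,
\begin{equation}\label{eq:ball}
\P\big(Y_t\in B_r(y)\mid Y_{t-\tau}=y'\big)\ge c\,(r/\sqrt\tau)^{N_0}e^{-C_0|y'-y|^2/\tau}.
\end{equation}
\end{lemma}

\begin{proof}
The Chapman--Kolmogorov equation shows that $M$ is nonincreasing. Extended by zero to $\tau\le0$, the function $H$ is a nonnegative solution away from the pole $(0,y)$. Let $D$ be the closed ball of radius $\sqrt\tau$ about $y$. A Harnack chain of bounded length that avoids the pole gives
\[
H\le CH(2\tau,y)\quad\text{on }([0,\tau]\times\partial D)\cup(\{\tau\}\times D).
\]
For $y'\notin D$, stop the diffusion started at $(t-\tau,y')$ when it reaches $D$, and use \eqref{eq:exp}. We obtain $H(\tau,y')\le CH(2\tau,y)e^{-c|y'-y|^2/\tau}$ for all $y'$. In particular,
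\[
M(\tau)\le CH(2\tau,y)\le CM(2\tau)\le CM(\tau).
\]
This proves all the upper bounds. It also gives $H(\tau/2,y)\ge cM(\tau)$, so the lower bound in \eqref{eq:kernel} follows from \eqref{eq:harnack}.

The left side of \eqref{eq:ball} is a solution $U(\tau,y')$, and $U(\tau',y)\ge\frac12$ for $\tau'\le cr^2$ by \eqref{eq:exp}. Apply \eqref{eq:harnack} at most $C+\log_2(\tau/r^2)$ times, moving from $y$ to $y'$ at the last step only.
\end{proof}

The initial law may be singular, so our estimates hold below a scale that depends on the point. Fix
\[
\ell\ce d+3,\qquad\eps\ce\frac1{4n\ell}.
\]
For a small universal $\kappa\in(0,1)$ and $\zeta=(t,y)$, define
\[
\vartheta(\zeta)\ce\E\big[e^{-C_0|\xi^c-y|^2/t}\big],\qquad R(\zeta)\ce\kappa\sqrt t\,\vartheta(\zeta)^{\eps},\qquad\omega(\zeta)\ce\sqrt t\,\vartheta(\zeta)^{-\eps}.
\]
These functions do not depend on the system. By \eqref{eq:ball},
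\begin{equation}\label{eq:mass}
\nu_t(B_r(y))\ge c\,(r/\sqrt t)^{N_0}\vartheta(t,y),\qquad r\le\sqrt t.
\end{equation}
For a random variable $V\ge0$, Jensen's inequality gives $\E[Ve^{-V}]/\E[e^{-V}]\le-\log\E[e^{-V}]$. Hence
\begin{equation}\label{eq:theta}
t\,|\partial_t\log\vartheta|+t\,|\nabla\log\vartheta|^2\le C\log(1/\vartheta),
\end{equation}
and so $|\nabla R|\le C\kappa$ and $|\partial_tR^2|\le C\kappa^2$. For $\kappa$ small we obtain the following \emph{slow variation}. If $|t'-t|\le100R(\zeta)^2$ and $|y'-y|\le10R(\zeta)$, then $t'/t$ and $R(t',y')/R(\zeta)$ lie in $[\frac12,2]$. Consequently $\vartheta$ and $\omega$ change by at most a universal factor between these points.

The proof of the next lemma selects an extremal scale, as is done in \cite{SY}.

\begin{lemma}\label{lem:doubling}
Let $N\ce N_0+1/\eps$. If $\kappa$ is small enough, then
\[
\nu_t(B_{\lambda r}(y))\le C\lambda^N\nu_t(B_r(y))\qquad\text{for all }\lambda\ge1,\ r\le100R(t,y).
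\]
\end{lemma}

\begin{proof}
It suffices to treat $r\le R(t,y)$. All balls are centered at $y$. Put $\mathfrak n(l)\ce\sup\{\nu_s(B_l):(t-l^2)^+\le s\le t\}$, and choose $l\ge r$ with
\[
l^{-N}\mathfrak n(l)\ge\tfrac12\sup_{l'\ge r}(l')^{-N}\mathfrak n(l').
\]
Since $\mathfrak n\le1$, \eqref{eq:mass} gives $l^{-N}\ge\frac12r^{-N}\nu_t(B_r)\ge c\kappa^{-1/\eps}t^{-N/2}$. So $s_0\ce t-2l^2\ge0$ when $\kappa$ is small. Decompose according to the position of $Y_{s_0}$ and use \eqref{eq:exp}. For every integer $J\ge1$,
\[
\mathfrak n(l)\le\nu_{s_0}(B_{2^Jl})+C\sum_{j\ge J}e^{-c4^j}\mathfrak n(2^{j+1}l)\le\nu_{s_0}(B_{2^Jl})+C\mathfrak n(l)\sum_{j\ge J}e^{-c4^j}2^{(j+1)N}.
\]
For a universal $J$ this yields $\mathfrak n(l)\le2\nu_{s_0}(B_{2^Jl})$. Now \eqref{eq:ball} with $\tau=2l^2$ and the choice of $l$ give
\[
\nu_t(B_r)\ge c(r/l)^{N_0}\mathfrak n(l)\ge c(r/l)^N\mathfrak n(l)\ge c\lambda^{-N}\mathfrak n(\lambda r).\qedhere
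\]
\end{proof}

From now on $\kappa$ is fixed. Let $r\le8R(t,y)$ and $s=t-r^2$. By slow variation, Lemma \ref{lem:doubling} applies at $(s,y)$. Summing over dyadic shells, we get for every $c'>0$
\begin{equation}\label{eq:gauss}
\int e^{-c'|y'-y|^2/r^2}\nu_s(dy')\le C(c')\,\nu_s(B_r(y)).
\end{equation}
Integrating \eqref{eq:kernel} against $\nu_s$ therefore gives
\begin{equation}\label{eq:rho}
\rho_t(y)\asymp M(r^2)\,\nu_s(B_r(y)).
\end{equation}
The factor $M(r^2)$ depends on the fine structure of the coefficients, but it cancels in the ratio:
\begin{equation}\label{eq:back}
\frac{c\,e^{-C|y'-y|^2/r^2}}{\nu_s(B_r(y))}\le\frac{G(s,y';t,y)}{\rho_t(y)}\le\frac{C\,e^{-c|y'-y|^2/r^2}}{\nu_s(B_r(y))}.
\end{equation}
This leads to our main estimate.

\begin{proposition}\label{prop:holder}
There is a universal $\gamma\in(0,1)$ with the following property. For every smooth system, $\calL(X_t\mid Y_t=y)$ has a version $\varphi:\calO\to\calP_{\bar p}$ such that, for $\zeta=(t,y)\in\calO$, $r\le R(\zeta)$ and $\zeta'\in Q_r(\zeta)$,
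\begin{equation}\label{eq:phi}
\int|x|^{\bar p}\varphi(\zeta)(dx)\le C\vartheta(\zeta)^{-C},\qquad\calW_1(\varphi(\zeta),\varphi(\zeta'))\le C\vartheta(\zeta)^{-C}\Big(\frac r{R(\zeta)}\Big)^\gamma.
\end{equation}
If $F$ and $u_0$ are as in Assumption \ref{ass:L}, then $u(\zeta)\ce\varphi(\zeta)(F)$ also satisfies
\begin{equation}\label{eq:u}
|u(\zeta)-u_0(y)|\le C\omega(\zeta),\qquad|u(\zeta)-u(\zeta')|\le C\omega(\zeta)\Big(\frac r{R(\zeta)}\Big)^\gamma.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: Moments under the conditioning.} For $s<t$ and an $\F_s$-measurable $V$, put
\[
\E^\zeta[V]\ce\E[V\,G(s,Y_s;t,y)]/\rho_t(y).
\]
By the Markov property this does not depend on $s$, and it is a version of $\E[V\mid Y_t=y]$. Write $\|\cdot\|_{k,\zeta}$ for the corresponding $L^k$ norm. Let $S$ be any adapted process with $|S_{s'}-S_s|\le K|Z_{s'}-Z_s|$ for all $s,s'$.

Take $r\le8R(\zeta)$ and $s=t-r^2\le s'\le t-r^2/2$. Lemma \ref{lem:kernel} gives $G(s',Y_{s'};t,y)\le CM(r^2)e^{-c|Y_{s'}-y|^2/r^2}$. By the Cauchy--Schwarz and Burkholder inequalities and \eqref{eq:exp},
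\[
\E\big[|S_{s'}-S_s|^k\,G(s',Y_{s'};t,y)\mid\F_s\big]\le C_kr^kM(r^2)e^{-c|Y_s-y|^2/r^2}.
\]
Then \eqref{eq:gauss} and \eqref{eq:rho} give $\|S_{s'}-S_s\|_{k,\zeta}\le C_kr$. Summing along the times $t-2^{-j}r^2$,
\begin{equation}\label{eq:incr}
\|S_{s'}-S_s\|_{k,\zeta}\le C_k\sqrt{t-s},\qquad t-64R(\zeta)^2\le s\le s'<t.
\end{equation}
At time $t-R(\zeta)^2$, the ratio in \eqref{eq:back} is at most $C\vartheta(\zeta)^{-1-N_0}$, by \eqref{eq:mass} and slow variation. With \eqref{eq:incr}, for $s$ in the same range,
\begin{equation}\label{eq:mom}
\|S_s\|_{k,\zeta}\le C_k\Big(\vartheta(\zeta)^{-(1+N_0)/k}\sup_{s'\le t}\|S_{s'}\|_{L^k(\P)}+R(\zeta)\Big).
\end{equation}

By \eqref{eq:incr}, the law of $X_s$ under $\E^\zeta$ converges in $\calW_{\bar p}$ as $s\uparrow t$. Let $\varphi(\zeta)$ be the limit. It is a version of $\calL(X_t\mid Y_t=y)$ because $X$ is continuous. The moment bound in \eqref{eq:phi} follows from \eqref{eq:mom}.

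\emph{Step 2: Decay of oscillations.} Let $S$ be real valued, as in Step 1, with $S_0\in L^2$. Then $v(\zeta)\ce\lim_{s\uparrow t}\E^\zeta[S_s]$ is a version of $\E[S_t\mid Y_t=y]$. Fix $\zeta$, abbreviate $R=R(\zeta)$ and $Q_r=Q_r(\zeta)$, and put
\[
\mathfrak m\ce R+\sup\big\{\|S_s\|_{2,\zeta'}:\zeta'=(t',y')\in Q_R,\ t-2R^2\le s<t'\big\}.
\]
We claim that, for universal $C_1$ and $\gamma$,
\begin{equation}\label{eq:osc}
\osc_{Q_r}v\le C_1\mathfrak m\,(r/R)^\gamma,\qquad r\le R.
\end{equation}
For $r\ge R/2$ this holds with any $C_1\ge4$. By induction over dyadic ranges, it suffices to prove it for $r<R/2$ assuming it for all radii in $[2r,R]$.

Take $\zeta_1,\zeta_2\in Q_r$ and $s=t-2r^2$. Let $k_i$ be the law of $Y_s$ under $\E^{\zeta_i}$. The density defining $\E^{\zeta_i}$ on $\F_s$ is a function of $Y_s$. So \eqref{eq:incr} and Jensen's inequality give
\[
\Big|v(\zeta_i)-\int v(s,\cdot)\,dk_i\Big|\le Cr,\qquad\int v(s,\cdot)^2\,dk_i\le\mathfrak m^2.
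\]
By \eqref{eq:back}, \eqref{eq:gauss} and Lemma \ref{lem:doubling}, there is a universal $c_0>0$ with
\[
k_i\ge c_0\,\nu_s(\,\cdot\mid B_r(y)),\qquad\int|y'-y|^2\,k_i(dy')\le Cr^2.
\]
Hence there is a coupling $(\eta_1,\eta_2)$ of $k_1$ and $k_2$ with $\P(\eta_1\ne\eta_2)\le1-c_0$, and $\Lambda\ce2+(|\eta_1-y|+|\eta_2-y|)/r$ satisfies $\E[\Lambda^2]\le C$.

On $\{\Lambda r\le R\}$, both points $(s,\eta_i)$ lie in $Q_{\Lambda r}$, where the induction hypothesis applies. The complement has probability at most $C(r/R)^2$, and there we use the Cauchy--Schwarz inequality. Thus
\[
|v(\zeta_1)-v(\zeta_2)|\le C\mathfrak m\,\frac rR+C_1\mathfrak m\Big(\frac rR\Big)^\gamma\E\big[\Lambda^\gamma\mathbf 1_{\{\eta_1\ne\eta_2\}}\big].
\]
By H\"older's inequality the last expectation is at most $C^\gamma(1-c_0)^{1-\gamma}$. This is at most $1-c_0/2$ for a small universal $\gamma$. Taking $C_1\ge2C/c_0$ proves \eqref{eq:osc}.

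\emph{Step 3: Two choices of $S$.} First take $S=\psi(X)$, with $\psi$ $1$-Lipschitz and $\psi(0)=0$. By \eqref{eq:mom} and slow variation, $\mathfrak m\le C\vartheta(\zeta)^{-C}$. Kantorovich duality gives the rest of \eqref{eq:phi}.

Next, for a unit vector $e\in\mathbb H$, take
\[
S_s=\big\langle e,\ F(X_s)-F(\xi)+u_0(\xi^c)-u_0(y)\big\rangle.
\]
On $\F_0$, the density defining $\E^{\zeta'}$ is a function of $\xi^c$. So $\E^{\zeta'}[F(\xi)-u_0(\xi^c)]=0$, and $v=\langle e,u-u_0(y)\rangle$. For $\zeta'=(t',y')\in Q_R$ we have
\[
|S_s|\le C\big(|Z_s-Z_0|+|Y_s-y'|+R\big).
\]
Apply \eqref{eq:mom} to $Z-Z_0$ with $k=(1+N_0)/\eps$, and bound $\|Y_s-y'\|_{2,\zeta'}$ by $CR$ using \eqref{eq:back} and \eqref{eq:gauss}. This gives $\mathfrak m\le C\omega(\zeta)$. Since $|v(\zeta)|\le\mathfrak m$, both parts of \eqref{eq:u} follow.
\end{proof}

Equip $C(\calO;\calP_1)$ with locally uniform convergence. Through the Kantorovich--Rubinstein norm, it is a convex subset of a locally convex space. Let $\calK$ be the closed convex hull of the maps $\varphi$ given by Proposition \ref{prop:holder} for all smooth systems.

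\begin{lemma}\label{lem:K}
The set $\calK$ is compact. Its elements satisfy \eqref{eq:phi}, and \eqref{eq:u} under Assumption \ref{ass:L}. Convergence in $\calK$ implies pointwise convergence in $\calW_p$. For every system, smooth or not, there is exactly one $\varphi\in\calK$ with $\pi_t(dx,dy)=\varphi(t,y)(dx)\,\nu_t(dy)$ for all $t>0$.
\end{lemma}

\begin{proof}
Conditions \eqref{eq:phi} and \eqref{eq:u} are convex and closed. The Arzel\`a--Ascoli theorem and $\bar p>p$ give the first three assertions.

Given a system, extend it in time and mollify $\beta$ and $\Gamma\Gamma^\top$, averaging over past times only. Let $\Gamma^j$ be the block upper triangular factor of the mollified matrix that has positive definite diagonal blocks. This produces smooth systems to which Lemma \ref{lem:stab}(2) applies. Any limit point in $\calK$ of their conditional laws disintegrates $\pi_t$. It is unique because it is continuous and, by \eqref{eq:mass}, $\nu_t$ has full support.
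\end{proof}

Once $\sfa$ is known to be H\"older continuous, the density itself can be controlled.

\begin{lemma}\label{lem:density}
Let $r\le R(\zeta)$. Suppose that a smooth system satisfies $|\sfa(s,y_1)-\sfa(s,y_2)|\le(|y_1-y_2|/r)^\gamma$ on $Q_{2r}(\zeta)$. Then $\sup_{Q_r(\zeta)}\rho\le C\inf_{Q_r(\zeta)}\rho$.
\end{lemma}

\begin{proof}
Let $(t',y')\in Q_r(\zeta)$, and let $H,M$ be as in Lemma \ref{lem:kernel} with this point as pole. Put $\tilde\sfa\ce\chi\sfa+(1-\chi)\sfa(\cdot,y')$, where $\chi$ is a standard cutoff supported in $B_r(y')$ and equal to $1$ on $D\ce B_{r/2}(y')$. Define $\tilde H,\tilde M$ from $\tilde\sfa$ and the same drift.

On $(t'-r^2,t']$, the matrix $\tilde\sfa$ is globally H\"older in space, with a universal constant after rescaling by $r$. For a uniformly elliptic H\"older matrix and a bounded drift, the transition density has two-sided Gaussian bounds (see, e.g., \cite[Theorem 1.2]{MPZ}). So $\tilde M(\tau)\asymp\tau^{-n/2}$ for $\tau\le r^2$.

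The two diffusions have the same density $H^D$ when killed on leaving $D$. Let $\tau=\theta r^2$ with $\theta\le\frac14$. The strong Markov property, \eqref{eq:exp} and Lemma \ref{lem:kernel} give
\[
0\le H(\tau,y')-H^D(\tau,y')\le Ce^{-c/\theta}M(r^2/4)\le Ce^{-c/\theta}H(\tau,y'),
\]
and likewise for $\tilde H$. For a small universal $\theta$ we get $H(\tau,y')\asymp\tilde H(\tau,y')$, and so $M(r^2)\asymp r^{-n}$. By \eqref{eq:rho}, $\rho_{t'}(y')\asymp r^{-n}\nu_{t'-r^2}(B_r(y'))$.

Finally, with $\zeta=(t,y)$, we have $\nu_{t'-r^2}(B_r(y'))\asymp\nu_{t-3r^2}(B_r(y))$. The lower bound comes from \eqref{eq:ball}, and the upper bound from \eqref{eq:exp} and \eqref{eq:gauss}. The right side does not depend on $(t',y')$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We begin with the weak formulation.

\begin{proof}[Proof of Theorem \ref{thm:weak}]
For $(\varphi,q)\in\calK\times\calQ$, let $\Psi(\varphi,q)\in\calK$ be the conditional law that Lemma \ref{lem:K} attaches to $\pi^{\varphi,q}$.

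\emph{Step 1: Continuity.} Let $(\varphi^j,q^j)\to(\varphi,q)$. Since $A$ is compact,
\[
\sup_{a\in A}|b(t,z,\varphi^j(t,y),a)-b(t,z,\varphi(t,y),a)|\to0
\]
for every $(t,z)$ with $t>0$, and similarly for $b^c,f,g$. Hence $\beta^{\varphi^j,q^j}\to\beta^{\varphi,q}$ weakly$^*$. By \eqref{eq:phi}, the matrices $\Gamma^{\varphi^j}$ are locally H\"older uniformly in $j$. Lemma \ref{lem:stab} shows that $\pi_t^{\varphi^j,q^j}\to\pi_t^{\varphi,q}$ in total variation for all $t>0$. Every limit point of $\Psi(\varphi^j,q^j)$ therefore disintegrates $\pi^{\varphi,q}$, so $\Psi$ is continuous. If $f$ and $g$ are bounded, the averaged running costs converge weakly$^*$ and the terminal costs converge boundedly. In that case $I$ is continuous as well.

\emph{Step 2: Bounded costs.} Suppose that $f$ and $g$ are bounded, and set
\[
\Phi(\varphi)\ce\{\Psi(\varphi,q):q\text{ minimizes }I(\varphi,\cdot)\}.
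\]
By Step 1 and the compactness of $\calQ$, this correspondence has nonempty values and a closed graph.

To see that its values are convex, let $q^1,q^2$ be minimizers with densities $\pi^1,\pi^2$, and let $\lambda\in(0,1)$. Put
\[
\pi\ce\lambda\pi^1+(1-\lambda)\pi^2,\qquad q\ce\big(\lambda\pi^1q^1+(1-\lambda)\pi^2q^2\big)/\pi,
\]
with $q\ce q^1$ where $\pi=0$. Then $\pi$ solves the Fokker--Planck equation of $(\beta^{\varphi,q},\Gamma^\varphi)$. Hence $\pi=\pi^{\varphi,q}$, and $q$ is a minimizer. All three flows have the $y$-marginal $\nu^\varphi$, so $\Psi(\varphi,q)=\lambda\Psi(\varphi,q^1)+(1-\lambda)\Psi(\varphi,q^2)$.

The Kakutani--Fan--Glicksberg theorem gives a fixed point of $\Phi$, and thus an equilibrium.

\emph{Step 3: General costs.} Let $I^j$ be the cost obtained by truncating $f$ and $g$ at $\pm j$, and let $(\varphi^j,q^j)$ be an equilibrium for it. Along a subsequence these pairs converge to some $(\hat\varphi,\hat q)$, which is consistent by Step 1.

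If $\varphi$ belongs to a consistent pair, then $\iint|x|^{\bar p}\varphi(t,y)(dx)\,\nu^\varphi_t(dy)\le C$. Also $\int|z|^{\bar p}\pi_t^{\varphi,q}(dz)\le C$ for every $q$. For such $\varphi$, the growth condition and Jensen's inequality give
\[
\sup_{q\in\calQ}|I^i(\varphi,q)-I(\varphi,q)|\le\eps_i\ce C\,i^{1-\bar p/p}.
\]
Hence $I^i(\varphi^j,q^j)\le I^i(\varphi^j,q)+4\eps_i$ for all $q$ and $j\ge i$. Letting $j\to\infty$ and then $i\to\infty$ shows that $\hat q$ minimizes $I(\hat\varphi,\cdot)$.
\end{proof}

We now turn to the strong formulation, and impose Assumption \ref{ass:L}. Fix the equilibrium $(\hat\varphi,\hat q)\in\calK\times\calQ$ just constructed. From here on, $\sfa$ and $\rho$ refer to its system, and $u(\zeta)\ce\hat\varphi(\zeta)(F)$. With $\mathrm d(\zeta,\zeta')\ce|t-t'|^{1/2}\vee|y-y'|$, we have
\begin{equation}\label{eq:a}
|\sfa(\zeta)-\sfa(\zeta')|\le C\big(\mathrm d(\zeta,\zeta')+|u(\zeta)-u(\zeta')|\big).
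\end{equation}
Write $[w]_Q\ce(|Q|^{-1}\int_Q|w|^\ell)^{1/\ell}$ and $D_hw(t,y)\ce|h|^{-1}(w(t,y+h)-w(t,y))$.

\begin{lemma}\label{lem:CZ}
There is a universal $c_2>0$ with the following property. Let $w$ be a bounded function, with values in $\R$ or $\mathbb H$, that solves
\[
\partial_tw=D^2:(\sfa w)+\dv V_1+V_0
\]
in the sense of distributions in the interior of a cylinder $Q_{3r}$. Suppose that $\osc_{Q_{3r}}\sfa\le c_2$. Then for $0<|h|\le r/2$, with suprema taken over $Q_{3r}$,
\[
[D_hw]_{Q_r}\le C\|w\|_\infty\big([D_h\sfa]_{Q_{2r}}+r^{-1}\big)+C\|V_1\|_\infty+Cr\|V_0\|_\infty.
\]
\end{lemma}

\begin{proof}
Let $\chi$ be a standard cutoff, equal to $1$ on $Q_{3r/2}$ and vanishing near the parabolic boundary of $Q_{2r}$. Let $\sfa_0$ be the value of $\sfa$ at the vertex. Then $\tilde w\ce\chi w$ solves
\[
\partial_t\tilde w-\sfa_0:D^2\tilde w=D^2:((\sfa-\sfa_0)\tilde w)+\dv\tilde V_1+\tilde V_0,
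\]
where $\tilde V_1=\chi V_1-2w\,\sfa\nabla\chi$ and $\tilde V_0=\chi V_0-V_1\cdot\nabla\chi+w(\partial_t\chi+\sfa:D^2\chi)$.

Let $\mathcal T$ be the heat potential of $\sfa_0$ on the time interval of $Q_{2r}$. On $L^\ell$, the operator $\nabla\mathcal T$ has norm at most $Cr$, and $D^2\mathcal T$ has norm at most $C$ by the Calder\'on--Zygmund inequality. These bounds extend to Hilbert space valued functions. Therefore
\[
\|D_h\tilde w\|_\ell\le C\|D_h((\sfa-\sfa_0)\tilde w)\|_\ell+C\|\tilde V_1\|_\ell+Cr\|\tilde V_0\|_\ell.
\]
Now $D_h((\sfa-\sfa_0)\tilde w)=(\sfa(\cdot+h)-\sfa_0)D_h\tilde w+\tilde wD_h\sfa$. For $c_2$ small, the first term is absorbed into the left side. On $Q_r$ we have $D_h\tilde w=D_hw$, and the claim follows.
\end{proof}

\begin{proposition}\label{prop:sobolev}
There is a universal $c_1>0$ such that, for every $\zeta\in\calO$ and
\[
r_0(\zeta)\ce c_1\min\{1,\omega(\zeta)^{-1/\gamma}\}R(\zeta),
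\]
the spatial gradient of $u$ belongs to $L^\ell(Q_{r_0(\zeta)/3}(\zeta))$. If $\omega(\zeta)\le1$, then
\begin{equation}\label{eq:grad}
[\nabla u]_{Q_{r_0(\zeta)/3}(\zeta)}\le C\vartheta(\zeta)^{-2\eps}.
\end{equation}
\end{proposition}

\begin{proof}
Write $r_0=r_0(\zeta)$ and take $c_1\le1/20$. Until $c_1$ is fixed, the constants below do not depend on it. By \eqref{eq:u}, \eqref{eq:a}, slow variation and $R\le\omega$, all $\zeta',\zeta''\in Q_{3r_0}(\zeta)$ satisfy
\[
|u(\zeta')-u(\zeta'')|+|\sfa(\zeta')-\sfa(\zeta'')|\le\bar\omega\Big(\frac{\mathrm d(\zeta',\zeta'')}{6r_0}\Big)^\gamma,\qquad\bar\omega\ce Cc_1^\gamma\min\{\omega(\zeta),1\}.
\]
We may assume $r_0\le\bar\omega$. For $c_1$ small, $\bar\omega\le\min\{c_2,1\}$. Lemma \ref{lem:density} then applies on $Q_{r_0}(\zeta)$ to the mollified systems in the proof of Lemma \ref{lem:K}, once the mollification is fine enough. Passing to the limit and multiplying $\rho$ by a positive constant, we may assume that $1\le\rho\le C$ a.e.\ on $Q_{r_0}(\zeta)$.

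Apply It\^o's formula to $\psi(t,Y_t)$ and to $(F(X_t)-u(\zeta))\psi(t,Y_t)$, for test functions $\psi$, and condition on $Y_t$. Since $\sfa$ and $\beta^c$ do not depend on $x$, the functions $\rho$ and $w\ce(u-u(\zeta))\rho$ satisfy
\[
\partial_t\rho=D^2:(\sfa\rho)-\dv(\beta^c\rho),\qquad\partial_tw=D^2:(\sfa w)-\dv(\beta^cw+\rho U_1)+\rho U_0.
\]
Here $U_0$ is the conditional expectation of the drift of $F(X)$, and $U_1$ is that of the rate of covariation of $F(X)$ with $Y$. Both are bounded by $C$. The two equations have the same principal part, while $|w|\le C\bar\omega$ is small.

Let $Q_{3r}\subset Q_{r_0}(\zeta)$ be any cylinder with $r\ge2|h|$. Lemma \ref{lem:CZ} and $r\le\bar\omega\le1$ give
\[
\bar\omega[D_h\rho]_{Q_r}+[D_hw]_{Q_r}\le C\bar\omega\big([D_h\sfa]_{Q_{2r}}+r^{-1}\big).
\]
We have $\rho(\cdot+h)D_hu=D_hw-(u-u(\zeta))D_h\rho$, and $|D_h\sfa|\le C(1+|D_hu|)$ by \eqref{eq:a}. Consequently
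\begin{equation}\label{eq:absorb}
r[D_hu]_{Q_r}\le C\bar\omega\,r[D_hu]_{Q_{2r}}+C\bar\omega.
\end{equation}

For fixed $h$, let $\Xi<\infty$ be the supremum of the left side over all such cylinders. If $r\le6|h|$, the left side is at most $6\bar\omega$. Otherwise, cover $Q_{2r}$ by a bounded number of cylinders of radius $r/3$ with vertices in $Q_{2r}$. Their triples lie in $Q_{3r}$, so $r[D_hu]_{Q_{2r}}\le C\Xi$. Thus \eqref{eq:absorb} gives $\Xi\le C\bar\omega\Xi+C\bar\omega$.

Fix $c_1$ so small that $C\bar\omega\le\frac12$. Then $[D_hu]_{Q_{r_0/3}(\zeta)}\le C\bar\omega/r_0$ for all small $h$, and the same bound holds for $\nabla u$. If $\omega(\zeta)\le1$, then $\bar\omega/r_0\le C\omega(\zeta)/R(\zeta)\le C\vartheta(\zeta)^{-2\eps}$.
\end{proof}

We shall use the following consequence of \cite[Theorem 1.3]{Zhang}. Consider an SDE on $[0,T']\times\R^k$ with bounded Borel drift and with a bounded, continuous, uniformly elliptic volatility. If the spatial gradient of the volatility lies in $L^\ell([0,T']\times B)$ for every ball $B$, with $\ell>k+2$, then the SDE has a pathwise unique strong solution. By conditioning and localization, uniqueness also holds for random initial values and up to stopping times. Our bounds degenerate at $t=0$, so we apply this result to a modified volatility.

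\begin{proposition}\label{prop:unique}
Pathwise uniqueness holds for \eqref{eq:Z} with the coefficients $(\beta^{\hat\varphi,\hat q},\Gamma^{\hat\varphi})$, and for the equation of $Y$ alone.
\end{proposition}

\begin{proof}
For $\delta>0$ let $\calG_\delta\ce\{(t,y)\in\calO:\vartheta(t,y)\ge\delta t^n\}$. By the choice of $\eps$, on this set
\begin{equation}\label{eq:good}
\omega\le\delta^{-\eps}t^{1/2-1/(4\ell)},\qquad\vartheta^{-2\eps\ell}\le\delta^{-2\eps\ell}t^{-1/2}.
\end{equation}

Fix $T'<T$ and a ball $B\subset\R^n$. We claim that $\nabla u\in L^\ell(\calG_\delta\cap((0,T']\times B))$. Away from $t=0$ this follows from Proposition \ref{prop:sobolev} and compactness. Now let $\zeta'\in\calG_\delta$ have small time coordinate. By slow variation and \eqref{eq:good}, there is a set of vertices $\zeta$, of measure at least $cR(\zeta')^{n+2}$, such that
\[
\zeta\in\calG_{c\delta},\qquad\omega(\zeta)\le1,\qquad r_0(\zeta)\asymp R(\zeta'),\qquad\zeta'\in Q_{r_0(\zeta)/3}(\zeta).
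\]
Integrate the $\ell$-th power of \eqref{eq:grad} over $\zeta$ and use Fubini's theorem. The claim follows from \eqref{eq:good}, since $t^{-1/2}$ is integrable.

Let $\chi_0:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
\[
\chi\ce\chi_0\big(\vartheta/(\delta t^n)\big),\qquad u_\delta\ce u_0+\chi\,(u-u_0),\qquad u_\delta(0,\cdot)\ce u_0.
\]
By \eqref{eq:u} and \eqref{eq:good}, $u_\delta$ is continuous on $[0,T]\times\R^n$. By \eqref{eq:theta}, $|\nabla\chi|\le Ct^{-1/2}\vartheta^{-\eps}$, so
\[
|\nabla u_\delta|\le C+C\big(|\nabla u|+\vartheta^{-2\eps}\big)\mathbf 1_{\calG_\delta}.
\]
Thus $\nabla u_\delta\in L^\ell([0,T']\times B)$. Hence $\bar\Sigma(t,z,u_\delta(t,y))$ and its lower right block satisfy the hypotheses of Zhang's theorem. They agree with the true volatilities on $\calG_{2\delta}$. Two solutions with the same noise and initial value therefore coincide on $[0,T']$ until one of them leaves $\calG_{2\delta}$.

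It remains to show that every solution satisfies $\inf_{0<t\le T}t^{-n}\vartheta(t,Y_t)>0$ a.s. By the definition of $\vartheta$,
\[
\vartheta(t,Y_t)\ge\exp\big(-2C_0-2C_0|Y_t-Y_0|^2/t\big)\,\nu_0\big(B_{\sqrt t}(Y_0)\big).
\]
The coefficients are bounded, so the law of the iterated logarithm gives $|Y_t-Y_0|^2=O(t\log\log(1/t))$ as $t\downarrow0$. By differentiation of measures, $\liminf_{r\downarrow0}r^{-n}\nu_0(B_r(y))>0$ for $\nu_0$-a.e.\ $y$. Hence $t^{-n}\vartheta(t,Y_t)\to\infty$ a.s.\ as $t\downarrow0$. This process is continuous and positive for $t>0$, so its infimum is positive. Let $\delta\downarrow0$ and $T'\uparrow T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The set in Assumption \ref{ass:M}, taken at $\mu=\hat\varphi(t,y)$, is closed and convex. It therefore contains the average of $(b,f)$ under $\hat q(t,z,\cdot)$. By measurable selection \cite[Theorem A.9]{HL}, there is a Borel map $\hat a(t,z)$ at which $b$ equals its average and $f$ is at most its average. Replacing $\hat q$ by $\delta_{\hat a}$ leaves the system unchanged and does not increase the cost. So $\delta_{\hat a}$ also minimizes $I(\hat\varphi,\cdot)$.

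By Lemma \ref{lem:stab}, Proposition \ref{prop:unique} and the Yamada--Watanabe theorem, this system has a unique strong solution $(\hat X,Y)$ on $(\Omega,\mathbb F,\P)$ starting from $(\xi,\xi^c)$. The same argument for the equation of $Y$ shows that $Y$ is $\mathbb F^0$-adapted. Set $\hat\varphi(0,y)\ce\calL(\xi\mid\xi^c=y)$, $\hat m_t\ce\hat\varphi(t,Y_t)$ and $\hat\alpha_t\ce\hat a(t,\hat X_t,Y_t)$. Then $(\hat m,Y)$ is an environment, $\hat m_t=\calL(\hat X_t\mid Y_t)$ for all $t$, and $J^{\hat m,Y}(\hat\alpha,\hat X)=I(\hat\varphi,\delta_{\hat a})$.

Let $(\alpha,X)$ be any admissible pair. Disintegrate the measure $dt\,\P((X_t,Y_t)\in dz,\alpha_t\in da)$ with respect to $(t,z)$, and call the resulting kernel $q$. By It\^o's formula, the marginals of $(X,Y)$ solve the Fokker--Planck equation of $(\beta^{\hat\varphi,q},\Gamma^{\hat\varphi})$. By Lemma \ref{lem:stab} they equal $\pi^{\hat\varphi,q}$. Therefore
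\[
J^{\hat m,Y}(\alpha,X)=I(\hat\varphi,q)\ge I(\hat\varphi,\delta_{\hat a})=J^{\hat m,Y}(\hat\alpha,\hat X).\qedhere
\]
\end{proof}

One may ask whether past values of $Y$ can be added to the conditioning. Such an extension is stated in \cite[Corollary 3.11]{TW}. However, the noise no longer acts on a recorded value, and the following example shows that the extension does not hold in general. The use of a nowhere approximately differentiable function is borrowed from Levy and McLennan \cite{LM}.

\begin{proposition}\label{prop:memory}
There is a game with $T=2$ and $Y=W^0$ that satisfies our assumptions and those of \cite{TW}, and that has no equilibrium when the consistency condition in Definition \ref{def:MFE} is replaced by $\hat m_t=\calL(\hat X_t\mid Y_{t\wedge1},Y_t)$.
\end{proposition}

\begin{proof}
Fix a continuous, nowhere approximately differentiable $w:\R\to\R$ \cite{Jarnik}. It agrees with any $C^1$ function only on a null set. Take $d_I=5$, $d_C=1$, zero initial values, $\sigma=I$, $\sigma^0=(0,0,0,0,1)^\top$ and $A=[-1,1]^3$. Write $\bar\mu$ for the mean of $\mu$ and $\Pi$ for the projection onto $[-1,1]$. Set
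\begin{gather*}
b=\big(a_1\mathbf 1_{t>1},\ a_2\mathbf 1_{t\le1},\ a_3\mathbf 1_{t\le1},\ \tanh(\bar\mu_5)\mathbf 1_{t\le1},\ 0\big),\qquad f=\tfrac12|a|^2,\\
g=-(x_1+x_2)S(\mu)-x_3\big(1-S(\mu)^2\big),\qquad S(\mu)\ce\Pi\big(\bar\mu_1-\bar\mu_2+\bar\mu_3w(\bar\mu_4)\big).
\end{gather*}
The drift is bounded and affine in $a$, and $f$ is strictly convex, so all the assumptions hold.

Suppose that an equilibrium exists, and write $\mu=\hat m_2$ and $S=S(\mu)$. Pointwise minimization gives $\hat\alpha^1_t=\E[S\mid\F_t]$ for $t>1$. For $t\le1$ it gives $\hat\alpha^2_t=\E[S\mid\F_t]$ and $\hat\alpha^3_t=\E[1-S^2\mid\F_t]$. Define $s$ and $e$ by $s(Y_1)=\E[S\mid\F_1]$ and $e(Y_1)=\E[1-S^2\mid\F_1]$. For a bounded function $v$ and a standard normal variable $\mathcal N$, put
\[
\mathcal Rv(y)\ce\int_0^1\E\big[\E[v(Y_1)\mid\F_t]\bigm|Y_1=y\big]dt=\int_0^1\E\big[v(ty+\sqrt{1-t^2}\,\mathcal N)\big]dt.
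\]
This function is $C^1$. It is everywhere positive if $v\ge0$ is not a.e.\ zero. Moreover,
\begin{equation}\label{eq:pos}
\E[(v\,\mathcal Rv)(Y_1)]=\int_0^1\E\big[\E[v(Y_1)\mid\F_t]^2\big]dt>0\quad\text{unless }v=0\text{ a.e.}
\end{equation}

The fifth coordinate of the mean of $\hat m_t$ is $Y_t$. Consistency at time $2$ therefore gives $\bar\mu_2=\mathcal Rs(Y_1)$, $\bar\mu_3=\mathcal Re(Y_1)$ and $\bar\mu_4=k(Y_1)$, where $k(y)\ce\int_0^1\E[\tanh(ty+\sqrt{t(1-t)}\,\mathcal N)]dt$ is $C^1$ with $k'>0$. Hence
\[
S=\Pi\big(\bar\mu_1+\psi(Y_1)\big),\qquad\psi\ce-\mathcal Rs+(\mathcal Re)\,(w\circ k).
\]
We also have $|\bar\mu_1|\le1$ and $\E[\bar\mu_1\mid Y_1]=\E[S\mid Y_1]$. On $\{\psi(Y_1)>0\}$ we have $S\ge\bar\mu_1$, hence $S=\bar\mu_1$, which forces $S=1$. Likewise $S=-1$ on $\{\psi(Y_1)<0\}$.

If $e$ were not a.e.\ zero, then $\mathcal Re>0$, and the choice of $w$ would give $\psi\ne0$ a.e. Then $S^2=1$, so $e=0$ after all. Thus $S^2=1$ and $\psi=-\mathcal Rs$. Since $s\psi\ge0$, \eqref{eq:pos} gives $s=0$. So $\psi=0$ and $S=\bar\mu_1$, and
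\[
1=\E[S\bar\mu_1]=\int_1^2\E\big[\E[S\mid\F_t]^2\big]dt.
\]
The integrand is at most $1$ and tends to $\E[s(Y_1)^2]=0$ as $t\downarrow1$. This is a contradiction.
\end{proof}

\begin{remark}
Assumption \ref{ass:L} is used only to pass from the weak to the strong formulation. By Theorem \ref{thm:weak}, an equilibrium whose law is a function of the common state exists for all elliptic volatilities that are H\"older for $\calW_1$. We do not know whether it can always be taken strong when the volatilities are Lipschitz for $\calW_1$ but not of the form $\bar\Sigma(t,z,\mu(F))$.
\end{remark}

\end{document}
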